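\documentclass[runningheads]{llncs}

\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sm}{\setminus}
\newcommand{\seq}{\subseteq}
\newcommand{\sumg}{\mathrm{sum}}
\newcommand{\LINSET}{\mathrm{LINSET}}
\newcommand{\CFLINSET}{\mathrm{CF}\mbox{-}\mathrm{LINSET}}
\newcommand{\NELINSET}{\mathrm{NE}\mbox{-}\mathrm{LINSET}}
\newcommand{\NECFLINSET}{\mathrm{NE}\mbox{-}\mathrm{CF}\mbox{-}\mathrm{LINSET}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Preference-based Teaching of Linear Sets and Halfspaces:
Short Proofs and Exact Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Preference-based Teaching: Short Proofs and Exact Values}
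\institute{}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the bounds of Gao, Ries, Simon and
Zilles on the preference-based teaching dimension (PBTD) of linear sets over
$\nats_0$ and of Euclidean halfspaces. The proofs also close the gaps in those
bounds. For $k\ge2$, each of the four classes of linear sets with at most $k$
generators has PBTD exactly $k$, and each shift-extension has PBTD exactly
$k+1$, whether or not negative examples are allowed. All lower bounds for
linear sets come from a single counting argument. For halfspaces, a proof of a
few lines replaces the upper bound $6$ by the exact value $2$.
\end{abstract}

\section{Introduction}

In the classical model of teaching~\cite{SM1991,GK1995}, a teacher must supply
enough labeled examples to rule out every concept but the target. Fewer
examples are needed if the student cooperates, as she does in recursive
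teaching~\cite{ZLHZ2011}. To handle infinite classes, Gao, Ries, Simon and
Zilles~\cite{GRSZ2017} proposed \emph{preference-based teaching}. Here the
student has a fixed order on the concepts and returns her favorite among the
consistent ones. The model meets the criterion of Goldman and
Mathias~\cite{GM1996} for the absence of coding tricks. Its complexity
parameter is called $\PBTD$, or $\PBTD^+$ if all examples must be positive.

The main technical theorem of~\cite{GRSZ2017} (stated in Section~6 and proved
in Appendix~A there) bounds both parameters for four classes of linear sets and
for their shift-extensions. Its proof builds on~\cite{GSZ2015}. Most of the
work goes into five lower bounds, which are obtained by three different
methods: a construction of ``$(k,N)$-special'' sets from primes and Frobenius
numbers, embeddings of powersets and of their layers, and a case analysis for
$k=3$, $k=4$ and $k\ge5$. The other principal result of~\cite{GRSZ2017}
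(Section~7 there) says that six examples suffice for any halfspace. It is
proved by a protocol with five stages and six preference rules. We are not
aware of a later simplification or improvement of either result, and we reprove
both. Specifically, we show the following:

(i) For $k\ge2$, both parameters equal $k$ for the four classes of linear sets
and equal $k+1$ for their shift-extensions, see Section~\ref{sec:linsets}. All
lower bounds have the same cause. There are only $O(n^{k-1})$ ways to choose
$k-1$ labeled examples below $n$, whereas the number of concepts that contain
every integer from $n$ onwards is not $O(n^{k-1})$.

(ii) Halfspaces in $\reals^d$ have $\PBTD$ equal to $2$ for every $d\ge1$, see
Section~\ref{sec:halfspaces}. The teacher shows one point outside the target
together with its projection onto the target.

The proofs use no result from~\cite{GRSZ2017} and none from the theory of
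numerical semigroups. Ideas taken from earlier work are credited where they
occur.

\section{Basic Definitions and Facts}\label{sec:definitions}

We write $\nats=\{1,2,\ldots\}$ and $\nats_0=\nats\cup\{0\}$. For
$A\seq\nats_0$ and $c\in\nats_0$, let $c+A=\{c+x:x\in A\}$,
$2A=\{2x:x\in A\}$ and $[c,\infty)=c+\nats_0$.

Let $\cL$ be a \emph{concept class}, that is, a family of subsets of some
universe $\cX$. A concept $L\in\cL$ is \emph{consistent} with a set
$T\seq\cX\times\{-,+\}$ of \emph{labeled examples} if $x\in L$ for all
$(x,+)\in T$ and $x\notin L$ for all $(x,-)\in T$. We identify a set of
positive examples with the underlying subset of $\cX$.

\begin{definition}[\cite{GRSZ2017}]
Let $\prec$ be a strict partial order on $\cL$, where $K\prec L$ means that $L$
is preferred over $K$. A set $T$ of labeled examples is a \emph{teaching set}
for $L\in\cL$ if $L$ is consistent with $T$ and every other $K\in\cL$
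consistent with $T$ satisfies $K\prec L$. By $\PBTD(\cL)$ we denote the least
$t$ (possibly $\infty$) such that, for some $\prec$, every concept has a
teaching set of size at most $t$. Allowing only positive examples gives
$\PBTD^+(\cL)$.
\end{definition}

Clearly $\PBTD(\cL)\le\PBTD^+(\cL)$. Neither parameter increases on passing to
a subclass, since the order and the teaching sets can be kept.

\section{A Counting Technique for Proving Lower Bounds}\label{sec:counting}

Distinct concepts need distinct teaching sets~\cite{GRSZ2017}. Over a finite
universe this limits the size of the class, see, e.g.,
\cite[Section~4]{KSZ2019}. We use this familiar argument in the following form.

\begin{lemma}\label{lem:count}
Let $\cL$ be a class over $\nats_0$ with $\PBTD(\cL)\le t$, and let
$m\in\nats$. Then at most $(2m+1)^t$ concepts of $\cL$ contain $[m,\infty)$.
\end{lemma}

\begin{proof}
Fix an order and teaching sets of size at most $t$. For each concept containing
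$[m,\infty)$, delete the examples in $[m,\infty)$ from its teaching set. What
remains is a choice of at most $t$ out of $2m$ labeled examples, so there are
at most $(2m+1)^t$ possible remainders. If two such concepts $K\ne L$ had the
same remainder, each would be consistent with the teaching set of the other.
This would give both $K\prec L$ and $L\prec K$. \qed
\end{proof}

\section{Preference-based Teaching of Linear Sets}\label{sec:linsets}

The teaching complexity of linear sets was studied by Gao, Simon and
Zilles~\cite{GSZ2015} in the recursive model, and then in~\cite{GRSZ2017} in
the preference-based model. We keep their notation.

For a finite set $G\subset\nats$ of \emph{generators}, let $\spn{G}$ be the set
of all sums $\sum_{g\in G}a_gg$ with $a_g\in\nats_0$, and let $\spn{G}_+$ be
the set of those with all $a_g\ge1$. Writing $\sumg(G)=\sum_{g\in G}g$, we have
\begin{equation}\label{eq:ne}
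\spn{G}_+=\sumg(G)+\spn{G}\enspace.
\end{equation}
With $G$ ranging over the subsets of $\nats$ such that $1\le|G|\le k$, the four
classes are
\begin{align*}
\LINSET_k&=\{\spn{G}\}\enspace,&
\CFLINSET_k&=\{\spn{G}:\gcd(G)=1\}\enspace,\\
\NELINSET_k&=\{\spn{G}_+\}\enspace,&
\NECFLINSET_k&=\{\spn{G}_+:\gcd(G)=1\}\enspace.
\end{align*}
Their universe is $\nats_0$. The \emph{shift-extension} of such a class $\cL$
is $\cL'=\{c+L:c\in\nats_0,\ L\in\cL\}$. The theorem of~\cite{GRSZ2017}
consists of these bounds:
\[
\begin{array}{|l|l|l|}
\hline
 & \PBTD^+ & \PBTD\\
\hline
\LINSET_k,\ \CFLINSET_k & =k & \in\{k-1,k\}\\
\NELINSET_k,\ \NECFLINSET_k & \in\{k-1,k\} &
   \in\{\lfloor(k-1)/2\rfloor,\ldots,k\}\\
\mbox{the four shift-extensions} & =k+1 & \in\{k-1,k,k+1\}\\
\hline
\end{array}
\]
We show that every entry takes its largest value.

\begin{theorem}\label{th:linset}
Let $k\ge2$ and let $\cL$ be any of $\LINSET_k$, $\CFLINSET_k$, $\NELINSET_k$
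and $\NECFLINSET_k$. Then
\[
\PBTD(\cL)=\PBTD^+(\cL)=k\quad\mbox{and}\quad
\PBTD(\cL')=\PBTD^+(\cL')=k+1\enspace.
\]
\end{theorem}

In the degenerate case $k=1$, three of the statements in the table fail.
Appendix~\ref{app:k1} identifies them and verifies all the others.

\subsection{The Upper Bounds in Theorem~\ref{th:linset}}

The teaching sets below are essentially those of~\cite{GRSZ2017}, where
concepts in $\NELINSET_k$ are ranked by their generator sums and then
lexicographically by their non-redundant generators. The verification becomes
shorter if one compares the concepts themselves. For distinct
$K,L\seq\nats_0$, let
\[
K\prec L\quad\Longleftrightarrow\quad
\mbox{the least integer on which $K$ and $L$ differ belongs to $K$.}
\]
This is a lexicographic order on characteristic sequences, hence a strict
linear order. Note that $K\prec L$ whenever $K\supsetneq L$ or
$\min K<\min L$.

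\begin{lemma}\label{lem:upper}
For every $k\ge1$, the following holds:
\begin{enumerate}
\item $\PBTD^+(\LINSET_k)\le k$.
\item $\PBTD^+(\LINSET'_k)\le k+1$.
\item $\PBTD^+(\NELINSET_k)\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, $L$ is the target and $K\ne L$ is a concept of the class that
contains the examples shown. We have to check that $K\prec L$.
\begin{enumerate}
\item
For $L=\spn{G}$, show $G$. Then $K\supsetneq L$.
\item
For $L=c+\spn{G}$, show $\{c\}\cup(c+G)$. Either $\min K<c$, or $K=c+\spn{H}$
with $G\seq\spn{H}$, in which case $K\supsetneq L$.
\item
Let $L=\spn{G}_+=s+\spn{G}$, where $|G|\le k$ and $s=\sumg(G)$. If $\spn{G}$
can be generated by fewer than $k$ numbers, the teaching set from part~2 has
size at most $k$. So assume that it cannot. Then $|G|=k$, and no element of $G$
is a sum of smaller elements of $\spn{G}$. Put $g=\max G$ and $G_0=G\sm\{g\}$,
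and show $\{s\}\cup(s+G_0)$.

We are done if $\min K<s$. Otherwise $K=s+\spn{H}$ with $|H|\le k$,
$\sumg(H)=s$ and $G_0\seq\spn{H}$. If $G_0\seq H$, then $H$ has at most one
further element, and $\sumg(H)=s$ forces $H=G$, contrary to $K\ne L$. Hence
some element of $G_0$ is a sum of smaller elements of $H$. By our assumption,
one of these summands, say $x$, lies outside $\spn{G}$. As $x<g$, all elements
of $\spn{G}$ below $x$ lie in $\spn{G_0}\seq\spn{H}$. Thus $K\prec L$. \qed
\end{enumerate}
\end{proof}

Each CF-class is a subclass of the class in part~1 or part~3.
By~(\ref{eq:ne}), all four shift-extensions are subclasses of $\LINSET'_k$. So
Lemma~\ref{lem:upper} gives every upper bound in Theorem~\ref{th:linset}.

\subsection{The Lower Bounds in Theorem~\ref{th:linset}}

For $n\in\nats$, let
\[
\cF_k(n)=\{\spn{G}:\ G\subset\nats,\ |G|\le k,\ \sumg(G)\le n,\
[n,\infty)\seq\spn{G}\}
\]
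and $f_k(n)=|\cF_k(n)|$. We estimate $f_k$ by induction on $k$. The inductive
step doubles all generators and adds an odd one. This operation is a well-known
special case both of gluing (see~\cite{RG2009}, and~\cite{AG2012} for its use
in enumeration) and of numerical duplication~\cite{DS2013}.

\begin{lemma}\label{lem:growth}
For every $k\ge2$, the ratio $f_k(n)/n^{k-1}$ is unbounded.
\end{lemma}

\begin{proof}
We begin with $k=2$. Let $2\le a<b$ be coprime with $ab\le n$. Then
$a+b\le n$. Every $x\ge n$ is congruent modulo $a$ to one of the smaller
numbers $0,b,\ldots,(a-1)b$, and so lies in $\spn{\{a,b\}}$. Hence
$\spn{\{a,b\}}\in\cF_2(n)$. This set determines $a$, its least positive
element, and $b$, its least element not divisible by $a$.

Let $q(x)$ be the number of coprime pairs $(a,b)\in\nats^2$ with $ab\le x$.
Accounting for symmetry and for pairs with an entry $1$, we have shown that
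$q(n)\le2f_2(n)+2n$. If $f_2(n)/n$ were bounded, there would be a constant $C$
with $q(x)\le Cx$ for all $x>0$. Sorting all pairs with $ab\le n$ by their
greatest common divisor $d$ would then give
\[
\sum_{a=1}^{n}\left\lfloor\frac na\right\rfloor
=\sum_{d\ge1}q\left(\frac{n}{d^2}\right)
\le Cn\sum_{d\ge1}\frac1{d^2}\le2Cn\enspace.
\]
This is false for large $n$, because the harmonic series diverges.

To pass from $k$ to $k+1$, it suffices to prove that
\begin{equation}\label{eq:step}
f_{k+1}(5n)\ge n\,f_k(n)\enspace.
\end{equation}
Take $M=\spn{G}\in\cF_k(n)$, with $G$ as in the definition of $\cF_k(n)$, and
take any of the $n$ odd numbers $g$ with $n\le g<3n$. Since $g\in M$, we have
$2g\in2M$ and therefore
\[
\spn{2G\cup\{g\}}=2M\cup(g+2M)\enspace.
\]
This set contains all even numbers from $2n$ onwards and all odd numbers from
$g+2n<5n$ onwards. Its generators sum to at most $2n+g<5n$. So it belongs to
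$\cF_{k+1}(5n)$. Its even elements determine $M$, and its least odd element is
$g$. This proves~(\ref{eq:step}). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:linset}]
Since $\PBTD\le\PBTD^+$, it remains to show that $\PBTD(\cL)\ge k$ and
$\PBTD(\cL')\ge k+1$.

Let $M=\spn{G}\in\cF_k(n)$, with $G$ as in the definition. Then $\gcd(G)=1$,
because $M$ contains $n$ and $n+1$. Hence $\cL$ contains $M$ or
$\spn{G}_+=\sumg(G)+M$. For each $M$, fix such a translate $L_M\in\cL$, and
note that $[2n,\infty)\seq L_M$. From a set $c+L_M$ one recovers $M$ by
subtracting the minimum, and then one recovers $c$. Thus the sets $L_M$ are
$f_k(n)$ distinct concepts of $\cL$ containing $[2n,\infty)$, and the sets
$c+L_M$ with $0\le c<n$ are $n\,f_k(n)$ distinct concepts of $\cL'$ containing
$[3n,\infty)$. By Lemma~\ref{lem:count},
\begin{align*}
\PBTD(\cL)\le k-1&\quad\Longrightarrow\quad
   f_k(n)\le(4n+1)^{k-1}\ \mbox{ for all $n$}\enspace,\\
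\PBTD(\cL')\le k&\quad\Longrightarrow\quad
   n\,f_k(n)\le(6n+1)^{k}\ \mbox{ for all $n$}\enspace.
\end{align*}
Either conclusion contradicts Lemma~\ref{lem:growth}. \qed
\end{proof}

\section{Preference-based Teaching of Halfspaces}\label{sec:halfspaces}

Let $\cH_d$ be the class of all halfspaces $\{x\in\reals^d:w^\top x+b\ge0\}$
with $w\in\reals^d\sm\{0\}$ and $b\in\reals$. It is shown in~\cite{GRSZ2017}
that two examples suffice for the subclass with $b=0$, and this is used to
prove $\PBTD(\cH_d)\le6$. The next theorem implies both upper bounds.

We need one elementary fact. If $H\in\cH_d$, $c\notin H$, and $p$ is the point
of $H$ nearest to $c$, then $p$ is the orthogonal projection of $c$ onto the
boundary of $H$, so that
\begin{equation}\label{eq:projection}
H=\{x\in\reals^d:(p-c)^\top(x-p)\ge0\}\enspace.
\end{equation}
In a related spirit, Liu and Zhu~\cite{LZ2016} teach a decision boundary to a
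support vector machine with two examples. That learner is not preference-based,
since further consistent examples can change its output. To obtain a fixed
order, we choose $c$ canonically.

\begin{theorem}\label{th:halfspace}
$\PBTD(\cH_d)=2$ for every $d\ge1$.
\end{theorem}

\begin{proof}
Let $c_1,c_2,\ldots$ enumerate $\mathbb{Z}^d$. No halfspace contains all these
points. For $H\in\cH_d$, let $i(H)$ be the least $i$ with $c_i\notin H$, and
let $r(H)$ be the distance from $c_{i(H)}$ to $H$. Put $K\prec H$ if
$(i(K),r(K))$ is lexicographically smaller than $(i(H),r(H))$. This is a strict
partial order.

To teach $H$, show $(c,-)$ and $(p,+)$, where $c=c_{i(H)}$ and $p$ is the point
of $H$ nearest to $c$. Let $K\in\cH_d$ be consistent with both. Since
$c\notin K$, we have $i(K)\le i(H)$. If equality holds, then $p\in K$ gives
$r(K)\le\|p-c\|=r(H)$. If equality holds here too, then $p$ is the point of $K$
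nearest to $c$, and $K=H$ by~(\ref{eq:projection}). Hence $K\prec H$ unless
$K=H$, and $\PBTD(\cH_d)\le2$.

For the lower bound we look, as in~\cite{GRSZ2017}, at a least preferred member
of a finite subclass. Consider the six halfspaces $\{x:x_1\ge j\}$ and
$\{x:x_1\le j\}$ for $j=1,2,3$. Every point lies inside at least three of them
and outside at least two. So every labeled example is consistent with at least
two of them. Whatever the order, a minimal element among the six therefore has
no teaching set of size at most $1$. \qed
\end{proof}

\section{Conclusions}

The bounds of~\cite{GRSZ2017} for linear sets follow from one lexicographic
order and one count, and the bound for halfspaces follows from orthogonal
projection. In both cases the shorter argument gives the exact value. In
particular, for $k\ge2$, negative examples do not reduce the worst-case number
of examples for any of the eight classes of linear sets.

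The proof of Lemma~\ref{lem:count} uses only that no two concepts are each
consistent with the teaching set of the other. This is the non-clashing
condition, which Kirkpatrick, Simon and Zilles~\cite{KSZ2019} showed to be
equivalent to the criterion of Goldman and Mathias. Hence no teaching model
that meets this criterion can improve on the values in
Theorem~\ref{th:linset}.

\appendix

\section{The Case of One Generator}\label{app:k1}

Let $k=1$. All upper bounds in the table of Section~\ref{sec:linsets} hold by
Lemma~\ref{lem:upper}. The only non-zero lower bounds in the table concern
$\PBTD^+$, namely $1$ for $\LINSET_1$ and $\CFLINSET_1$, and $2$ for the four
shift-extensions.

The three bounds for CF-classes fail. The class $\CFLINSET_1=\{\nats_0\}$ needs
no example. The classes $\CFLINSET'_1$ and $\NECFLINSET'_1$ consist of sets
$[c,\infty)$, and the single example $c$ teaches $[c,\infty)$ under the
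lexicographic order.

The other three hold. The class $\LINSET_1$ has more than one concept, so empty
teaching sets do not suffice. For $\NELINSET'_1\seq\LINSET'_1$, suppose that
all concepts have positive teaching sets of size at most $1$. The teaching set
of $L=[2,\infty)=1+\spn{\{1\}}_+$ is then contained in $\{x\}$ for some
$x\ge2$. The concept $K=(x-2)+\spn{\{2\}}_+$ satisfies $x\in K\subsetneq L$. So
each of $K$ and $L$ is consistent with the teaching set of the other, which is
impossible.

\end{document}
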